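\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\bX}{\mathbf X}
\newcommand{\by}{\mathbf y}

\begin{document}

\begin{center}
{\large\bf COVARIANCE SPARSITY IN PLACE OF EIGENVALUE CONDITIONS\\[2pt]
FOR HIGH-DIMENSIONAL VARIABLE SELECTION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
Guarantees for efficient sparse regression usually rest on eigenvalue or irrepresentable conditions. We show that the zero pattern of the covariance matrix can take their place, provided the pattern is known or can be found by thresholding. For any pattern and an arbitrarily ill-conditioned covariance matrix $\Sigma$, we construct in polynomial time a ridge matrix $N$ such that $\Sigma+N$ can be estimated in relative spectral error with $n\ll p$, while $N$ is negligible on every vector whose support has few neighbors. Suppose there are $s$ true variables, each correlated with at most $d$ predictors and each having semipartial correlation at least $\rho$ with the response. The resulting estimator recovers their signs from $O(\rho^{-2}\log p)+\tilde O(sd/\rho)$ observations, and the first term is minimax optimal. If the pattern also covers the response, the prediction error is of order $\sigma^2sd/n$, with no condition on signal strength. The previous algorithm for general sparse covariance matrices takes time exponential in $s$.

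\vspace{6pt}
\noindent{\it Key words and phrases:} Collinearity, covariance graph, covariance sparsity, large $p$ small $n$, random design, sign consistency.
\end{quotation}

\section{Introduction}

Suppose we observe $n$ independent copies of $(X,Y)$ from the linear model
\begin{equation}\label{model}
Y=X^T\beta^*+\epsilon .
\end{equation}
Here $X\in\mathbb R^p$ has mean zero and unknown covariance matrix $\Sigma_X$. The error $\epsilon$ has mean zero and variance $\sigma^2>0$ and is uncorrelated with $X$. The set $S=\{j:\beta_j^*\ne0\}$ of true variables has size $s\ge1$, and $p$ may be much larger than $n$.

For Gaussian data, best subset selection predicts well from about $s\log p$ observations however the predictors are correlated, but it examines about $p^s$ models. The lasso (Tibshirani (1996)) is fast, but it selects correctly only under an irrepresentable condition (Zhao and Yu (2006)). Its debiased versions (Zhang and Zhang (2014); van de Geer et al.\ (2014)) need restricted eigenvalues bounded away from zero. For worst-case fixed designs, every polynomial-time method depends on these eigenvalues, under a standard complexity assumption (Zhang, Wainwright and Jordan (2014); Gao and Aragam (2025)). It is therefore important to know which natural features of a random design can stand in for good conditioning.

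Jeng and Daye (2010) put forward covariance sparsity as a feature that should help variable selection. With $\bX$ the data matrix and $\by$ the vector of responses, their covariance-thresholded lasso minimizes
\begin{equation}\label{ctl}
\beta^T\hat\Sigma_\nu\beta-2\beta^T\bX^T\by/n+2\lambda\|\beta\|_1 ,
\end{equation}
where $\hat\Sigma_\nu$ is $\bX^T\bX/n$ with its off-diagonal entries thresholded at level $\nu$. The choice $\nu=0$ gives the lasso. Their consistency theorem still assumes the irrepresentable condition, and it requires $n\gg\bar D^2s^2\log p$ with $\bar D=\|\{(\Sigma_X)_{SS}\}^{-1}\|_\infty$. It leaves open whether covariance sparsity can overcome collinearity.

Entrywise regularization faces a basic obstacle here. Suppose that a combination of a few predictors has variance far below $n^{-1/2}$ and carries the signal. The sample covariance matrix estimates that variance with small relative error, because the errors in its entries cancel. However, it also has at least $p-n$ null directions. Thresholding can remove these, but it destroys the cancellation, and the small variance is lost.

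Jeng and Daye ask that a regularized covariance matrix be stable, have larger rank, and make use of sparsity. We add a fourth requirement: it should preserve the variance of every sparse combination \emph{in relative terms}. We show that all four can be met. Thresholding is used only to find the zero pattern. The entries are then refitted jointly, together with a ridge matrix adapted to the pattern.

To describe the results, let each row of $\Sigma_X$ indexed by $S$ have at most $d$ nonzero entries. Assume that each nonzero covariance is either large enough to survive thresholding or at a position specified in advance. Let
\[
v_j=\min_b\Var(X_j-X_{-j}^Tb),
\]
which equals $1/(\Sigma_X^{-1})_{jj}$ when $\Sigma_X$ is invertible. The notation $\tilde O$ hides logarithmic factors. In time polynomial in $n$ and $p$, whatever $s$ and $d$ are, we obtain the following.
\begin{enumerate}
\item \emph{Covariance estimation.} We compute matrices $A$ and $N\succ0$ with $\frac34(\Sigma_X+N)\preceq A\preceq\frac54(\Sigma_X+N)$. On $\beta^*$, and on every equally sparse vector with equally few neighbors, the quadratic form of $N$ is at most $\tilde O\{(sd/n)^2\}$ times that of $\Sigma_X$, plus a negligible term (Theorem \ref{thm:ridge}).
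\item \emph{Variable selection.} Let $\rho=\min_{j\in S}|\beta_j^*|\{v_j/\Var(Y)\}^{1/2}$ be the smallest semipartial correlation of a true variable with $Y$. The signs of $\beta^*$ are recovered from $O(\rho^{-2}\log p)+\tilde O(sd/\rho)$ observations (Corollary \ref{cor:sign}). The first term is necessary even when $\Sigma_X=I$.
\item \emph{Prediction.} If the assumption on nonzero covariances also covers those between $X$ and $Y$, then $\Var(Y)$ can be replaced by $\sigma^2$ in $\rho$. Moreover, the prediction error is $O(\sigma^2sd/n)$ once $n$ exceeds $sd$ by logarithmic factors, whatever the sizes of the $\beta_j^*$ and $v_j$ (Theorem \ref{thm:pred}). For bounded $d$, this is the rate of least squares with $S$ known.
\end{enumerate}
No eigenvalue of $\Sigma_X$ or of any of its submatrices is assumed to be bounded below, and the shape of the pattern is unrestricted.

The closest earlier result is due to Kelner et al.\ (2021). For covariance matrices with $d$-sparse rows, they give a regression algorithm that runs in time roughly $d^s\,\mathrm{poly}(p)$. Our running time has no such exponential factor; the price is the assumption above on the nonzero covariances. Polynomial-time methods for ill-conditioned designs are known when the \emph{precision} graph has small treewidth (Kelner et al.\ (2021)), and when there are few outlying eigenvalues or latent factors (Kelner et al.\ (2023, 2024)). Sparse covariance matrices can violate all of these assumptions. Subset selection is also tractable on special covariance graphs such as trees (Das and Kempe (2008); Bhathena et al.\ (2026)). Graphlet screening (Jin, Zhang and Zhang (2014)) and the estimators of Yang, Lozano and Ravikumar (2014) use a thresholded covariance matrix, but their guarantees involve its conditioning. Estimation of a covariance matrix with prescribed zeros is studied by Chaudhuri, Drton and Richardson (2007) and Zwiernik, Uhler and Richards (2017), mainly for $n>p$.

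Several of our tools are borrowed. Weighted least squares for linearly structured covariance matrices goes back to Anderson (1973). Halving a ridge repeatedly, with each estimate preconditioning the next, is a device from Li, Miller and Peng (2013) and Kapralov et al.\ (2014). We also use spectral truncation in the manner of Minsker (2018), and medians of means (Nemirovsky and Yudin (1983)). What we believe to be new is the ridge matrix itself and the inequality that controls it, Lemma \ref{lem:key}.

Section 2 presents the method. Section 3 states the theoretical results and compares them with those for the lasso. Section 4 gives three examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

\section{The Pattern-Adapted Ridge}

We treat two settings together. They differ in whether the response is included in the vector $Z\in\mathbb R^k$ whose zero pattern is used.
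\begin{center}
\begin{tabular}{lllll}
Setting A: & $Z=X$, & $k=p$, & $\gamma^*=\beta^*$, & $\tau^2=\Var(Y)$;\\[2pt]
Setting B: & $Z=(X^T,Y)^T$, & $k=p+1$, & $\gamma^*=(-\beta^{*T},1)^T$, & $\tau^2=\sigma^2$.
\end{tabular}
\end{center}
Let $\Sigma=(\sigma_{ij})$ be the covariance matrix of $Z$. It may be singular. We write $\|x\|_M=(x^TMx)^{1/2}$, so that $\|\gamma^*\|_\Sigma\le\tau$ in both settings. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the predictor block of a $k\times k$ matrix $M_{XX}$. The letter $C$ denotes absolute constants.

\subsection{Covariance Graphs and Weighted Projections}

For a graph $G$ on $\{1,\dots,k\}$, let $\cL$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. For $\gamma\in\mathbb R^k$, let $r(\gamma)$ be the number of vertices that lie in the support of $\gamma$ or are adjacent to it. Then
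\begin{equation}\label{dim}
\dim\{M\gamma:M\in\cL\}\le r(\gamma).
\end{equation}
Given $A\succ0$, define the weighted projection
\[
\cP_A(M)=\arg\min_{M'\in\cL}\|A^{-1/2}(M-M')A^{-1/2}\|_F .
\]
When $A=I$, this sets the entries outside $G$ to zero, as hard thresholding does. For general $A$ it also adjusts the remaining entries, so as to be most accurate in the directions where $A$ is small.

Let $B_1,B_2,\dots$ be a Frobenius-orthonormal basis of $\{A^{-1/2}MA^{-1/2}:M\in\cL\}$, and put
\begin{equation}\label{V}
V(A)=\sum_aB_a^2 .
\end{equation}
This matrix does not depend on the basis. It is a matrix analogue of leverage: it is large in the directions where projecting a sample covariance matrix may give a noisy result. Our ridge penalizes those directions.

\subsection{Computations}

The inputs are a graph $G_0$ of pairs allowed in advance to be correlated, which may be empty; a moment constant $K\ge2$; an error level $\delta\in(0,1)$; a number of rounds $q$; and a threshold $\lambda$. Set
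\begin{gather*}
\ell=\log(8k^2q/\delta),\qquad J=\lceil8\ell\rceil,\qquad \nu=2\sqrt{K/\lfloor n/(4J)\rfloor},\\
m=\lfloor n/(4q)\rfloor,\qquad L=\frac{m}{4000K\ell},\qquad g=\lfloor n/(16J)\rfloor .
\end{gather*}
Thus $\nu$ is of order $(K\ell/n)^{1/2}$ and $L$ is of order $n/(Kq\ell)$. For a symmetric matrix $H$, let $\psi(H)$ be obtained by clipping its eigenvalues to $[-20KL,20KL]$. Every batch below consists of observations not used before.

\medskip
\noindent ALGORITHM: Pattern-adapted ridge
\begin{enumerate}
\item \emph{Find the pattern.} Take $J$ batches of size $\lfloor n/(4J)\rfloor$, and let $\hat\sigma_{ij}$ be the median of the batch means of $Z_iZ_j$. Form $G$ by adding to $G_0$ all pairs $i\ne j$ with $|\hat\sigma_{ij}|>\nu$.

\item \emph{Build the ridge.} Start from $A_0=N_0=3kI$. For $t=0,\dots,q-1$, put
\[
W_t=I+V(A_t)^2/L^2,\qquad F_t=A_t^{1/2}W_t^{1/2},\qquad R_t=A_t^{1/2}V(A_t)^2A_t^{1/2}/L^2 .
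\]
Take a batch $Z^{(1)},\dots,Z^{(m)}$, let $H_i=F_t^{-1}\cP_{A_t}(Z^{(i)}Z^{(i)T})F_t^{-T}$, and update
\begin{equation}\label{update}
N_{t+1}=\frac{N_t+R_t}{2},\qquad A_{t+1}=F_t\Big\{\frac1m\sum_{i=1}^m\psi(H_i)\Big\}F_t^T+N_{t+1}.
\end{equation}
Stop and return zero if some $A_t$ is not positive definite. Otherwise set $A=A_q$ and $N=N_q$. Let $\Theta$ be the $k\times k$ matrix with predictor block $(A_{XX})^{-1}$ and zeros elsewhere.

\item \emph{Solve the ridge equations.} For $l=1,\dots,q$, take a batch of size $m_l=\lceil200KL\rceil+\lceil2^{l-q}g\rceil$. Let $\hat\Sigma_l$ be $\cP_{A_{q-1}}$ applied to the batch mean of $ZZ^T$. Iterate
\begin{equation}\label{iter}
u_l=u_{l-1}+\Theta\{c-(\hat\Sigma_l+N)u_{l-1}\}.
\end{equation}
In Setting A, do this for each $j$ with $c=e_j$, the $j$th unit vector, and $u_0=0$, using the same batches for all $j$. Estimate $\beta^*_j$ by $u_q^T\hat b$, where $\hat b$ is the mean of $XY$ over one further batch of size $g$.

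In Setting B, take $c=0$, and let $u_0$ minimize $\|u\|_A$ subject to the last coordinate of $u$ being 1. Estimate $\beta^*_j$ by minus the $j$th coordinate of $u_q$.

\item \emph{Select.} Run Step 3 $J$ times, and let $\tilde\beta_j$ be the median of the estimates of $\beta^*_j$. Return $\hat\beta_j=\tilde\beta_j\,1(|\tilde\beta_j|>\lambda\Theta_{jj}^{1/2})$.
\end{enumerate}

For prediction in Setting B we use a single run of Step 3 with $g=\lfloor n/16\rfloor$, and call its output $\check\beta$.

Steps 1 and 2 use at most $n/2$ observations. If $L\ge1$, the $J$ runs of Step 3 use at most $J(201KLq+3g)<n/2$, and the single run for $\check\beta$ also uses fewer than $n/2$. Only linear algebra is involved. Counting a symmetric eigendecomposition as $O(k^3)$ arithmetic operations, a direct implementation takes $O(nk^4+qk^6)$ operations.

\section{Theoretical Results on Variable Selection and Prediction}

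We choose units so that $X_1,\dots,X_p$ and $Y$ have variances at most 1. With $\bar Z=(X^T,Y)^T$ and $\bar\Sigma$ its covariance matrix, we assume
\begin{equation}\label{mom}
\Var(\bar Z^TB\bar Z)\le K\tr(B\bar\Sigma B\bar\Sigma)\qquad\text{for all symmetric }B .
\end{equation}
This holds with $K=2$ for Gaussian data. More generally, it holds for any linear transformation of independent centered variables with kurtosis at most $K+1$. It puts no restriction on $\bar\Sigma$. We also assume that
\begin{equation}\label{gap}
\sigma_{ij}=0\quad\text{or}\quad|\sigma_{ij}|>2\nu\qquad\text{for all pairs }i\ne j\text{ outside }G_0 .
\end{equation}
This is the usual kind of condition under which thresholding finds the zero pattern (Rothman, Levina and Zhu (2009)). It holds automatically when $G_0$ contains the pattern, as with a known band, spatial neighborhood system or list of overlapping pathways. In Setting A it says nothing about $Y$.

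Let $G^*$ be the union of $G_0$ and the pairs $i\ne j$ with $\sigma_{ij}\ne0$, and let $r$ be $r(\gamma^*)$ computed in $G^*$. If $G_0$ is empty and the rows of $\Sigma_X$ indexed by $S$ have at most $d$ nonzero entries, then
\[
r\le sd+1
\]
in both settings, because a predictor correlated with $Y$ must be correlated with a true variable. The block of $\Sigma_X$ belonging to the irrelevant variables need not be sparse.

\subsection{The Ridge Matrix}

The matrix $V(A)$ can have eigenvalues of order $k$, and it depends on $A$ in a complicated way. The following lemma shows that it is always small on sparse vectors.

\begin{lemma}\label{lem:key}
For every graph $G$, every $A\succ0$ and every $\gamma\in\mathbb R^k$,
\[
\|V(A)A^{1/2}\gamma\|\le r(\gamma)\,\|A^{1/2}\gamma\| .
\]
\end{lemma}

Hence $\gamma^TR_t\gamma\le\{r(\gamma)/L\}^2\gamma^TA_t\gamma$. In each round of (\ref{update}), the ridge is replenished in the directions where the data are uninformative, while on sparse vectors it keeps shrinking. There may be exponentially many sparse near-dependencies among the predictors. The algorithm preserves all of them without having to find any.

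\begin{thm}\label{thm:ridge}
Assume (\ref{mom}), (\ref{gap}) and $L\ge1$. There is an event $\mathcal E$, determined by Steps 1 and 2 and of probability at least $1-\delta/2$, on which $G=G^*$,
\begin{equation}\label{sandwich}
\tfrac34(\Sigma+N)\preceq A\preceq\tfrac54(\Sigma+N),
\end{equation}
and, for all $\gamma$ with $r(\gamma)\le L/2$,
\begin{equation}\label{small}
\gamma^TN\gamma\le2\Big\{\frac{r(\gamma)}{L}\Big\}^2\gamma^T\Sigma\gamma+3k\Big(\frac23\Big)^q\|\gamma\|^2 .
\end{equation}
\end{thm}

In particular, $\gamma^TA\gamma$ is within a constant factor of $\gamma^T\Sigma\gamma$ for all these $\gamma$, up to a term exponentially small in $q$. At the same time, $A\succeq\frac34\Sigma$ in every direction, sparse or not.

\subsection{Sign Consistency and Prediction Error}

From now on we assume that
\begin{equation}\label{size}
q\ge3\log\frac{6np(1+\|\beta^*\|^2)}{\tau^2}\qquad\text{and}\qquad n\ge C_0Krq\ell ,
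\end{equation}
where $C_0$ is a sufficiently large absolute constant. Collinearity can make $\|\beta^*\|$ very large, but it enters only through this logarithm, and a crude upper bound suffices for choosing $q$.

\begin{thm}\label{thm:coord}
Assume (\ref{mom}), (\ref{gap}) and (\ref{size}), in either setting. With probability at least $1-\delta$, for all $1\le j\le p$,
\[
|\tilde\beta_j-\beta_j^*|\le\tau\,\eta_n\,\Theta_{jj}^{1/2}\qquad\text{and}\qquad v_j\Theta_{jj}\le\frac43,
\qquad\text{where}\quad
\eta_n=C\Big(\sqrt{\frac{K\ell}{n}}+\frac{Krq\ell}{n}\Big).
\]
\end{thm}

When $n\gg p$, the standard error of least squares for $\beta_j^*$ is about $\sigma/(nv_j)^{1/2}$. In Setting B, the leading term above attains this accuracy for $p\gg n$, up to a constant and the factor $\ell^{1/2}$ for simultaneous coverage.

\begin{cor}\label{cor:sign}
Under the conditions of Theorem \ref{thm:coord}, let $\lambda\ge\tau\eta_n$. With probability at least $1-\delta$, no irrelevant variable is selected, and every $j$ with $|\beta^*_j|v_j^{1/2}>3\lambda$ is selected with the correct sign. In particular, suppose $|\beta_j^*|v_j^{1/2}\ge\rho\tau$ for all $j\in S$ and some $0<\rho\le1$, and take $\lambda=\rho\tau/4$. Then $\Pr\{\sgn(\hat\beta)=\sgn(\beta^*)\}\ge1-\delta$ whenever
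\begin{equation}\label{nsign}
n\ge CK\ell\Big(\frac1{\rho^2}+\frac{rq}{\rho}\Big).
\end{equation}
\end{cor}

The quantity $\beta_j^{*2}v_j$ is the variance of $Y$ explained by $X_j$ beyond all the other predictors. Only this product matters, and $v_j$ itself may be tiny. For prediction, even this condition can be dropped.

\begin{thm}\label{thm:pred}
Assume (\ref{mom}), (\ref{gap}) and (\ref{size}) in Setting B. On the event $\mathcal E$, conditionally on the data used in Steps 1 and 2,
\[
E\|\check\beta-\beta^*\|_{\Sigma_X}^2\le C\sigma^2\Big\{\frac{Kr}{n}+\Big(\frac{Krq\ell}{n}\Big)^2\Big\}.
\]
In particular, the bound is $CK\sigma^2r/n$ when $n\ge Krq^2\ell^2$.
\end{thm}

Knowing which predictors are correlated with $Y$ does not reveal $S$. A true variable can be uncorrelated with $Y$ and lie at graph distance $s$ from it, so there can still be exponentially many candidates for $S$.

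\subsection{Comparison with the Lasso}

Take $K$ and $d$ bounded, true coefficients of equal size, and a signal-to-noise ratio of order one. The theorem of Jeng and Daye (2010) then needs the irrepresentable condition and $n\gg\bar D^2s^2\log p$. If $\rho$ is of order $s^{-1/2}$ and $\|\beta^*\|$ is polynomial in $p$, Corollary \ref{cor:sign} needs $n$ of order $s^{3/2}\log^2p$, regardless of $\bar D$ and of the irrepresentable index. Example 1 shows that the difference lies in the methods and not only in the bounds.

The two sets of assumptions are not nested. Jeng and Daye allow weak nonzero covariances at unknown positions, assume only coordinatewise moment bounds, and allow $v_j=0$. Also, when $\Sigma_X$ is well conditioned, lasso-based methods need no assumption on the pattern. The gain from our method is in the ill-conditioned case.

\section{Examples}

\noindent{\bf Example 1.} (Many sparse near-dependencies.) Take a simple 3-regular graph with $p$ edges, and orient each edge $e$ from $e^-$ to $e^+$. Attach independent $N(0,1)$ variables $U_x$ to its vertices and $\xi_e$ to its edges. With $a=1/p$, let
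\[
X_e=\{(1-a^2)/2\}^{1/2}(U_{e^+}-U_{e^-})+a\xi_e .
\]
Each predictor has variance 1 and has correlation $\pm(1-a^2)/2$ with exactly four others. Let $S$ be a cycle of length $s$, and let $\chi\in\{0,\pm1\}^p$ be its signed indicator, so that $X^T\chi=a\xi^T\chi$. Put $\beta^*=\chi/(a\sqrt{2s})$, and let $\epsilon\sim N(0,1/2)$ be independent of $X$.

Then $\Var(Y)=1$, $r\le2s$ and $v_e\ge a^2$, so we may take $\rho=(2s)^{-1/2}$ in Setting A. More than $p/3$ eigenvalues of $\Sigma_X$ equal $p^{-2}$, and no predictor has correlation larger than $1/p$ with $Y$.

\begin{prop}\label{prop:cycle}
In Example 1, let $p\to\infty$, $\log s=o(\log p)$ and $C_1s^{3/2}\log^2p\le n\le p/20$, for a sufficiently large constant $C_1$. The following hold with probability tending to one.
\begin{enumerate}
\item[(a)] The pattern-adapted ridge in Setting A, with $G_0$ empty, $K=2$, $\delta=1/p$, $q=\lceil12\log p\rceil$ and $\lambda=(32s)^{-1/2}$, recovers $\sgn(\beta^*)$.
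\item[(b)] For no $\lambda>0$ does a lasso solution have the signs of $\beta^*$.
\item[(c)] For no $\lambda>0$ and no threshold $\nu\ge C_1(\log p/n)^{1/2}$ does a local minimizer of (\ref{ctl}) have support $S$.
\end{enumerate}
\end{prop}

For $s$ of order $\log^2p$, our method needs $O(\log^5p)$ observations and polynomial time. The lasso still fails with $p/20$ observations, and $d^s$ is superpolynomial in $p$.

\medskip
\noindent{\bf Example 2.} (Independent predictors.) A standard argument (compare Wainwright (2009)) shows that the first term of (\ref{nsign}) is needed. Let the data be Gaussian with $\Sigma_X=I$, $s\rho^2\le1/2$ and $\sigma^2=1-s\rho^2$. Let $\beta^*=\rho(e_1+\dots+e_{s-1}+e_j)$ for an unknown $j\in\{s,\dots,p\}$. Every true variable has semipartial correlation $\rho$. The Kullback--Leibler divergence between the laws of the sample under two values of $j$ is $n\rho^2/\sigma^2\le2n\rho^2$. By Fano's inequality, any selector errs for some $j$ with probability at least
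\[
1-\frac{2n\rho^2+\log2}{\log(p-s+1)} .
\]
So in Setting A the sample size (\ref{nsign}) is minimax optimal up to a constant when $\rho\le1/(rq)$, $s\le p/2$, $K$ is bounded and $q/\delta$ is polynomial in $p$.

\medskip
\noindent{\bf Example 3.} (Exact cover.) The predictor $\check\beta$ is dense, and the reduction of Natarajan (1995) shows that it cannot be required to be $s$-sparse. Let $U_0,\dots,U_{3s}$ be independent $N(0,1)$ variables. Given a family of triples from $\{1,\dots,3s\}$, let each predictor be the standardized sum of the $U_i$ over one triple, and let $Y$ be the standardized sum of all the $U_i$. The joint pattern is known.

If $s$ of the triples cover $\{1,\dots,3s\}$, then (\ref{model}) holds with $\sigma^2=1/(3s+1)$. An $s$-sparse vector whose support is not such a cover misses some $U_i$ with $i\ge1$, and so has prediction error at least $\sigma^2$. Finding a cover is NP-hard even when each element lies in at most three triples (Garey and Johnson (1979), problem SP2), in which case $d\le7$. Thus Theorem \ref{thm:pred} applies to a class of designs on which subset selection itself is intractable.

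\section{Conclusion and Further Discussions}

Once the zero pattern of the covariance matrix is available, collinearity costs only logarithmic factors in the results above. This supports, in a strong form, the thesis of Jeng and Daye (2010) that covariance sparsity is useful for variable selection. After Step 1, the proofs use only that $\Sigma\in\cL$ and the dimension bound (\ref{dim}). They therefore apply to any known linear space of covariance matrices, with $r(\gamma)$ defined as that dimension.

We do not treat weak nonzero covariances at unknown positions, and there is evidence that (\ref{gap}) cannot simply be removed from Theorem \ref{thm:pred}. Under a low-degree conjecture, Kelner et al.\ (2024) show that efficient regression needs about $s^2$ observations for designs derived from a sparse negative spike. The covariance graph of such a design is one clique of size about $s$, with correlations of order $1/s$. There $r$ is of order $s$, and (\ref{gap}) starts to hold when $n$ is of order $s^2\log p$.

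We do not know whether the term $rq/\rho$ in (\ref{nsign}) can be reduced to $rq$ in polynomial time. Finally, our constants and sample splitting were chosen to keep the proofs short, and we have not studied the method numerically.

\section{Appendix}

We first give two preliminary lemmas and then prove the results in the order in which they were stated.

\subsection{Preliminary Lemmas}

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.4) in the following form. If $M_1,\dots,M_m$ are independent symmetric $k\times k$ matrices with $EM_i=0$, $\|M_i\|\le b$ and $EM_i^2\preceq vI$, then
\begin{equation}\label{bern}
\Pr\Big(\Big\|\frac1m\sum_iM_i\Big\|\ge x\Big)\le2k\exp\Big(-\frac{mx^2}{2v+2bx/3}\Big).
\end{equation}
Also, taking $B=(xy^T+yx^T)/2$ in (\ref{mom}) gives
\begin{equation}\label{prod}
\Var\{(x^T\bar Z)(y^T\bar Z)\}\le K\|x\|_{\bar\Sigma}^2\|y\|_{\bar\Sigma}^2 .
\end{equation}

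\begin{lemma}\label{lem:med}
If $\theta_1,\dots,\theta_J$ are independent and $E(\theta_i-\theta)^2\le b^2$, then their median is within $2b$ of $\theta$ with probability at least $1-e^{-J/8}\ge1-e^{-\ell}$.
\end{lemma}

\begin{proof}
Each $\theta_i$ is farther than $2b$ from $\theta$ with probability at most $1/4$. By Hoeffding's inequality, this happens for at least half of them with probability at most $e^{-J/8}$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $A\succ0$ be fixed, and suppose that $\Sigma\in\cL$ and $\Sigma\preceq2A$. Put $D=A^{-1/2}\{\cP_A(ZZ^T)-\Sigma\}A^{-1/2}$. Then
\[
ED=0,\qquad ED^2\preceq4K\,V(A),\qquad E(x^TDy)^2\le4K\|x\|^2\|y\|^2\quad\text{for all }x,y .
\]
\end{lemma}

\begin{proof}
Let $z=A^{-1/2}Z$ and $\Gamma=A^{-1/2}\Sigma A^{-1/2}\preceq2I$. Since $\Gamma$ lies in the span of the $B_a$, we have $D=\sum_a\zeta_aB_a$ with $\zeta_a=z^TB_az-\tr(B_a\Gamma)$. Each $\zeta_a$ has mean zero. For $B=\sum_ac_aB_a$, condition (\ref{mom}) gives
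\[
E\Big(\sum_ac_a\zeta_a\Big)^2=\Var(z^TBz)\le K\tr(B\Gamma B\Gamma)\le4K\sum_ac_a^2 .
\]
Taking $c_a=x^TB_ay$, we obtain $E(x^TDy)^2\le4K\sum_a(x^TB_ay)^2$. Summing over $x$ in an orthonormal basis gives $E\|Dy\|^2\le4K\,y^TV(A)y$. The last claim follows from Bessel's inequality,
\begin{equation}\label{bessel}
\sum_a(x^TB_ay)^2\le\|xy^T\|_F^2=\|x\|^2\|y\|^2 .
\end{equation}
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

Put $y=A^{1/2}\gamma$. Every $B_ay$ belongs to the space $\{A^{-1/2}M\gamma:M\in\cL\}$. By (\ref{dim}), this space has an orthonormal basis $f_1,\dots,f_{r'}$ with $r'\le r(\gamma)$. For any $x$,
\[
x^TV(A)y=\sum_a(B_ax)^T(B_ay)=\sum_{i=1}^{r'}\sum_a(f_i^TB_ax)(f_i^TB_ay).
\]
By the Cauchy--Schwarz inequality and (\ref{bessel}), each inner sum is at most $\|x\|\|y\|$. Maximizing over unit vectors $x$ proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:ridge}}

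By (\ref{prod}) and Lemma \ref{lem:med}, $\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|\le\nu$ except with probability $k^2e^{-\ell}\le\delta/8$. In that case (\ref{gap}) gives $G=G^*$, so $\Sigma\in\cL$. We condition on such an outcome of Step 1.

Let $Q_t=\Sigma+N_t$, which is positive definite. We prove by induction that
\begin{equation}\label{inv}
-\tfrac14Q_t\preceq A_t-Q_t\preceq\tfrac14Q_t .
\end{equation}
For $t=0$ this follows from $A_0-Q_0=-\Sigma$ and $\Sigma\preceq kI$. Suppose that it holds at $t$, and condition on the earlier batches. Then $A_t\succ0$, $\Sigma\preceq2A_t$, and
\begin{equation}\label{dom}
F_tF_t^T=A_t+R_t\preceq\tfrac54(\Sigma+N_t+R_t)\preceq\tfrac52Q_{t+1}.
\end{equation}

We drop the subscript from $W_t$ and write $V=V(A_t)$. Since $x\le(L/2)(1+x^2/L^2)$ for real $x$,
\begin{equation}\label{VW}
V\preceq(L/2)W .
\end{equation}
Each $H_i$ is distributed as $H=F_t^{-1}\Sigma F_t^{-T}+W^{-1/2}DW^{-1/2}$, with $D$ as in Lemma \ref{lem:var} for the matrix $A_t$. The first term is $EH$, and its norm is at most 2. Using $W^{-1}\preceq I$, Lemma \ref{lem:var}, (\ref{VW}) and $KL\ge2$,
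\[
EH^2\preceq4I+W^{-1/2}(ED^2)W^{-1/2}\preceq(4+2KL)I\preceq vI,\qquad v=4KL .
\]

The map $\psi$ clips at $5v$, so $|x-\psi(x)|\le x^2/(20v)$ for real $x$. Hence $\pm\{H-\psi(H)\}\preceq H^2/(20v)$, and $\|E\psi(H)-EH\|\le1/20$. The matrices $\psi(H_i)-E\psi(H)$ have norm at most $10v$ and second moment at most $vI$. By (\ref{bern}), their mean has norm at most $1/20$, except with probability
\[
2k\exp\{-3m/(2800v)\}\le2ke^{-\ell}.
\]
Outside this event, $\|m^{-1}\sum_i\psi(H_i)-EH\|\le1/10$. Now
\[
A_{t+1}-Q_{t+1}=F_t\Big\{\frac1m\sum_i\psi(H_i)-EH\Big\}F_t^T ,
\]
so (\ref{dom}) gives $\pm(A_{t+1}-Q_{t+1})\preceq F_tF_t^T/10\preceq Q_{t+1}/4$. This completes the induction.

Let $\mathcal E$ be the event that $G=G^*$ and (\ref{inv}) holds for all $t\le q$. Its probability is at least $1-\delta/8-2kqe^{-\ell}\ge1-\delta/2$, and (\ref{sandwich}) is the case $t=q$.

Finally, let $\theta=\{r(\gamma)/L\}^2\le1/4$. On $\mathcal E$, Lemma \ref{lem:key} and (\ref{inv}) give
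\[
\gamma^TR_t\gamma\le\theta\,\gamma^TA_t\gamma\le\tfrac54\theta(\gamma^T\Sigma\gamma+\gamma^TN_t\gamma).
\]
Therefore $\gamma^TN_{t+1}\gamma\le\frac23\gamma^TN_t\gamma+\frac58\theta\,\gamma^T\Sigma\gamma$. Iterating from $N_0=3kI$ yields (\ref{small}). \qed

\subsection{Analysis of Step 3}

Here and in the next subsection, we condition on an outcome of Steps 1 and 2 in $\mathcal E$ and write $Q=\Sigma+N$. The matrices $\Delta_l=\hat\Sigma_l-\Sigma$ are independent, have mean zero and belong to $\cL$.

\begin{lemma}\label{lem:noise}
For fixed $x,y\in\mathbb R^k$,
\[
E(x^T\Delta_ly)^2\le\frac{25K}{m_l}\|x\|_Q^2\|y\|_Q^2,\qquad
E\|\Delta_ly\|_{Q^{-1}}^2\le\frac{25K}{m_l}\min\Big\{\frac L2,\,r(y)\Big\}\|y\|_Q^2 .
\]
\end{lemma}

\begin{proof}
Write $A_-=A_{q-1}$. By (\ref{dom}) and (\ref{VW}),
\[
A_-\preceq\tfrac52Q,\qquad Q^{-1}\preceq\tfrac52A_-^{-1},\qquad A_-^{1/2}V(A_-)A_-^{1/2}\preceq\tfrac L2\cdot\tfrac52Q .
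\]
The matrix $A_-^{-1/2}\Delta_lA_-^{-1/2}$ is a mean of $m_l$ independent copies of $D$ from Lemma \ref{lem:var}. That lemma and these three inequalities give the first bound, and the second bound with $L/2$. By (\ref{dim}), $Q^{-1/2}\Delta_ly$ lies in a fixed subspace of dimension at most $r(y)$. Summing the first bound over $x=Q^{-1/2}f$, with $f$ in an orthonormal basis of that subspace, gives the second bound with $r(y)$.
\end{proof}

Let $\cU\subseteq\mathbb R^k$ be the span of $e_1,\dots,e_p$. Let $u^\circ$ minimize $u^TQu-2c^Tu$ over $u_0+\cU$, and put $h_l=u_l-u^\circ\in\cU$.

\begin{lemma}\label{lem:solve}
In both settings, for every fixed $w\in\cU$ and $\gamma\in\mathbb R^k$,
\begin{align}
E\|u_l\|_Q^2&\le4\|u^\circ\|_Q^2\qquad(0\le l\le q),\label{s1}\\
E(w^TQh_q)^2&\le(9^{-q}+230K/g)\,\|w\|_Q^2\|u^\circ\|_Q^2,\label{s2}\\
E\|h_q\|_Q^2&\le(4/9)^q\|u^\circ\|_Q^2+1200\,K r(\gamma)\|\gamma\|_Q^2/g+\|u^\circ-\gamma\|_Q^2 .\label{s3}
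\end{align}
\end{lemma}

\begin{proof}
We first check that $\|h_0\|_Q\le\|u^\circ\|_Q$. In Setting A, $h_0=-u^\circ$. In Setting B, the definition of $u_0$ and (\ref{sandwich}) give
\[
\|u_0\|_Q^2\le\tfrac43\|u_0\|_A^2\le\tfrac43\|u^\circ\|_A^2\le\tfrac53\|u^\circ\|_Q^2 .
\]
Since $u^\circ$ is then $Q$-orthogonal to $\cU$, we get $\|h_0\|_Q^2\le\frac23\|u^\circ\|_Q^2$.

Put $\Phi=I-\Theta Q$. Because $\Theta(c-Qu^\circ)=0$, the iteration (\ref{iter}) becomes
\begin{equation}\label{rec}
h_l=\Phi h_{l-1}-\Theta\Delta_lu_{l-1}.
\end{equation}
The map $\Phi$ is self-adjoint in the $Q$-inner product and preserves $\cU$. By (\ref{sandwich}), the eigenvalues of $(A_{XX})^{-1}Q_{XX}$ lie in $[4/5,4/3]$. Hence $\|\Phi h\|_Q\le\frac13\|h\|_Q$ for $h\in\cU$, and $\|\Theta x\|_Q\le\frac43\|x\|_{Q^{-1}}$ for all $x$. As $\Delta_l$ has mean zero and is independent of $u_{l-1}$,
\begin{equation}\label{step}
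E\|h_l\|_Q^2\le\tfrac19E\|h_{l-1}\|_Q^2+\tfrac{16}9E\|\Delta_lu_{l-1}\|_{Q^{-1}}^2 .
\end{equation}
By Lemma \ref{lem:noise} and $m_l\ge200KL$, the last term is at most $\frac19E\|u_{l-1}\|_Q^2$. If $E\|h_{l-1}\|_Q^2\le\|u^\circ\|_Q^2$, then $E\|u_{l-1}\|_Q^2\le4\|u^\circ\|_Q^2$, and so $E\|h_l\|_Q^2\le\frac59\|u^\circ\|_Q^2$. This proves (\ref{s1}) by induction.

Next, unrolling (\ref{rec}) gives
\[
w^TQh_q=w^TQ\Phi^qh_0-\sum_{l=1}^qw_l^T\Delta_lu_{l-1},\qquad w_l=\Theta Q\Phi^{q-l}w ,
\]
where $\|w_l\|_Q\le\frac43\,3^{l-q}\|w\|_Q$. The summands are martingale differences. By Lemma \ref{lem:noise}, (\ref{s1}) and $m_l\ge2^{l-q}g$, their variances add up to at most
\[
25\cdot\frac{16}9\cdot4\cdot\frac Kg\sum_{i\ge0}\Big(\frac29\Big)^i\|w\|_Q^2\|u^\circ\|_Q^2\le\frac{230K}{g}\|w\|_Q^2\|u^\circ\|_Q^2 .
\]
This proves (\ref{s2}).

Finally, write $u_{l-1}=\gamma+(u^\circ-\gamma)+h_{l-1}$ in (\ref{step}), and bound the squared norm of a sum of three terms by three times the sum of their squared norms. Apply Lemma \ref{lem:noise} with $r(\gamma)$ to the first term and with $L/2$ to the other two. This gives
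\[
E\|h_l\|_Q^2\le\frac49E\|h_{l-1}\|_Q^2+\frac{400}3\cdot\frac{2^{q-l}Kr(\gamma)}{g}\|\gamma\|_Q^2+\frac13\|u^\circ-\gamma\|_Q^2 .
\]
Iterating, with $\sum_{i\ge0}(8/9)^i=9$, yields (\ref{s3}).
\end{proof}

\subsection{Proofs of Theorem \ref{thm:coord}, Corollary \ref{cor:sign} and Theorem \ref{thm:pred}}

For $C_0$ large, (\ref{size}) implies $1\le r\le L/2$, $1/L\le CKq\ell/n$ and $1/g\le C\ell/n$. It also implies $(2/3)^q\le1/n$ and $3k(2/3)^q\|\gamma^*\|^2\le\tau^2/n$. By (\ref{small}),
\begin{equation}\label{bias}
\|\gamma^*\|_N^2\le\tau^2\{2(r/L)^2+1/n\}\le\tau^2 .
\end{equation}
Let $\omega_j$ be the $j$th diagonal entry of $(Q_{XX})^{-1}$. Then $1/\omega_j$ is the minimum of $x^TQ_{XX}x$ subject to $x_j=1$, which is at least $v_j$. By (\ref{sandwich}), $\frac45\omega_j\le\Theta_{jj}\le\frac43\omega_j$. In particular, $v_j\Theta_{jj}\le4/3$.

\medskip
\noindent\emph{Proof of Theorem \ref{thm:coord}.}
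It is enough to show that one run of Step 3 estimates $\beta^*_j$ with mean squared error at most
\begin{equation}\label{mse}
C\tau^2\omega_j\{K/g+(r/L)^2\}.
\end{equation}
Lemma \ref{lem:med} and a union bound over $j$ then give the theorem, since $\delta/2+pe^{-\ell}\le\delta$.

In Setting A, $u^\circ=Q^{-1}e_j$ and $\|u^\circ\|_Q^2=\omega_j$. Put $b=E(XY)=\Sigma\beta^*$ and $w=Q^{-1}b$. Since $Q\succeq\Sigma$, we have $\|w\|_Q\le\|\beta^*\|_\Sigma\le\tau$. Using $b=Q\beta^*-N\beta^*$,
\[
u_q^T\hat b-\beta_j^*=u_q^T(\hat b-b)+w^TQh_q-u^{\circ T}N\beta^* .
\]
By (\ref{prod}), (\ref{s1}) and the independence of $\hat b$ and $u_q$, the first term has second moment at most $4K\tau^2\omega_j/g$. The second term is controlled by (\ref{s2}). The square of the third is at most $\|u^\circ\|_N^2\|\beta^*\|_N^2\le\omega_j\|\beta^*\|_N^2$. With (\ref{bias}), this gives (\ref{mse}).

In Setting B, $\gamma^*-u^\circ\in\cU$, and $u^\circ$ is $Q$-orthogonal to $\cU$. The first $p$ coordinates of $\Sigma\gamma^*$ equal $E(X\epsilon)=0$. Hence
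\[
\|\gamma^*-u^\circ\|_Q^2=(\gamma^*-u^\circ)^TQ\gamma^*=(\gamma^*-u^\circ)^TN\gamma^*\le\|\gamma^*-u^\circ\|_Q\|\gamma^*\|_N .
\]
Together with (\ref{bias}) and the minimality of $u^\circ$, this shows that
\begin{equation}\label{B}
\|\gamma^*-u^\circ\|_Q\le\|\gamma^*\|_N,\qquad\|u^\circ\|_Q^2\le\|\gamma^*\|_Q^2\le2\sigma^2 .
\end{equation}
Let $w\in\cU$ have predictor part $(Q_{XX})^{-1}e_j$. Then $\|w\|_Q^2=\omega_j$, and $w^TQh$ is the $j$th coordinate of $h$ for every $h\in\cU$. The estimation error is therefore $-w^TQh_q-w^TQ(u^\circ-\gamma^*)$. Now (\ref{s2}), (\ref{bias}) and (\ref{B}) give (\ref{mse}). \qed

\medskip
\noindent\emph{Proof of Corollary \ref{cor:sign}.}
On the event of Theorem \ref{thm:coord}, $|\tilde\beta_j-\beta^*_j|\le\lambda\Theta_{jj}^{1/2}$ for all $j$. So $\beta_j^*=0$ implies $\hat\beta_j=0$. If $|\beta_j^*|v_j^{1/2}>3\lambda$, then $|\beta_j^*|>3\lambda(3\Theta_{jj}/4)^{1/2}>2\lambda\Theta_{jj}^{1/2}$, and $j$ is selected with the correct sign. Finally, (\ref{nsign}) with $C$ large gives $\eta_n\le\rho/4$. \qed

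\medskip
\noindent\emph{Proof of Theorem \ref{thm:pred}.}
We have
\[
\|\check\beta-\beta^*\|_{\Sigma_X}^2\le\|u_q-\gamma^*\|_Q^2\le2\|h_q\|_Q^2+2\|u^\circ-\gamma^*\|_Q^2 .
\]
Apply (\ref{s3}) with $\gamma=\gamma^*$ and $g=\lfloor n/16\rfloor$, and then (\ref{bias}) and (\ref{B}). The expectation is at most $C\sigma^2\{Kr/n+(r/L)^2\}$, as claimed. \qed

\subsection{Proof of Proposition \ref{prop:cycle}}

Part (a) follows from Corollary \ref{cor:sign}. Indeed, $\|\beta^*\|^2=p^2/2$, $\ell=O(\log p)$, and the nonzero correlations are at least $3/8$ in absolute value. So (\ref{gap}), (\ref{size}) and (\ref{nsign}) hold when $C_1$ is large.

For the other parts, fix a matching $\mathcal M$ of the 3-regular graph with $|\mathcal M|\ge p/5\ge4n$; a greedy choice gives one. The columns $\bX_j$, $j\in\mathcal M$, are independent $N(0,I_n)$ vectors.

(b) The smallest singular value of these columns is at least $|\mathcal M|^{1/2}-n^{1/2}-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek (2001), Theorem II.13). Take $x=|\mathcal M|^{1/2}/4$. Then, with probability tending to one, $\max_j|\bX_j^Tz|\ge\|z\|/4$ for all $z\in\mathbb R^n$. Since $\bX\chi\sim N(0,a^2sI_n)$, we also have $\|\bX\chi\|\le2a(sn)^{1/2}$ with probability tending to one.

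Suppose a lasso solution has sign vector $\chi$, and let $z$ be its residual. The Karush--Kuhn--Tucker conditions give $\max_j|\bX_j^Tz|\le n\lambda$ and $(\bX\chi)^Tz=sn\lambda>0$. Thus $z\ne0$ and
\[
s\|z\|/4\le sn\lambda\le2a(sn)^{1/2}\|z\| .
\]
This is impossible for large $p$, because $a=1/p$ and $n\le p$.

(c) By Bernstein's inequality, with probability tending to one, every entry of $\bX^T\bX/n$ with zero mean is at most $C_1(\log p/n)^{1/2}$ in absolute value. Such entries vanish in $\hat\Sigma_\nu$. Put $\hat b=\bX^T\by/n$, and suppose that $\beta$ is a local minimizer of (\ref{ctl}) with support $S$. Optimality along the ray through $\beta$ gives
\[
\beta^T\hat b-\lambda\|\beta\|_1=\beta^T\hat\Sigma_\nu\beta\ge0 ,
\]
so $\lambda\le\max_{j\in S}|\hat b_j|$. Let $\mathcal M'$ consist of the edges in $\mathcal M$ that share no vertex with the cycle, so that $|\mathcal M'|\ge p/5-2s$. For $j\in\mathcal M'$ we have $(\hat\Sigma_\nu\beta)_j=0$, and optimality in coordinate $j$ gives $|\hat b_j|\le\lambda$. Therefore
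\begin{equation}\label{contra}
\max_{j\in\mathcal M'}|\bX_j^T\by|/\|\by\|\le\max_{j\in S}|\bX_j^T\by|/\|\by\| .
\end{equation}
Given $\by$, the variables $\bX_j^T\by/\|\by\|$ for $j\in\mathcal M'$ are independent standard normal. So the left side of (\ref{contra}) exceeds $(\log p)^{1/2}$ with probability tending to one. For $j\in S$ they are normal, with variance at most 1 and mean $\Cov(X_j,Y)\|\by\|=\pm a\|\by\|/(2s)^{1/2}=o_p(1)$. So the right side is $O_p\{(\log s)^{1/2}\}$. Since $\log s=o(\log p)$, the probability of (\ref{contra}) tends to zero. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. \emph{Ann. Statist.} {\bf 1}, 135--141.

Bhathena, A., Fattahi, S., G\'omez, A. and K\"u\c{c}\"ukyavuz, S. (2026). Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103.

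Chaudhuri, S., Drton, M. and Richardson, T. S. (2007). Estimation of a covariance matrix with zeros. \emph{Biometrika} {\bf 94}, 199--216.

Das, A. and Kempe, D. (2008). Algorithms for subset selection in linear regression. In \emph{Proc. STOC}.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces} {\bf 1}, 317--366.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Garey, M. R. and Johnson, D. S. (1979). \emph{Computers and Intractability}. Freeman.

Jeng, X. J. and Daye, Z. J. (2010). Sparse covariance thresholding for high-dimensional variable selection. arXiv:1006.1146.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. \emph{J. Mach. Learn. Res.} {\bf 15}, 2723--2772.

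Kapralov, M., Lee, Y. T., Musco, C., Musco, C. and Sidford, A. (2014). Single pass spectral sparsification in dynamic streams. In \emph{Proc. FOCS}.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Li, M., Miller, G. L. and Peng, R. (2013). Iterative row sampling. In \emph{Proc. FOCS}.

Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} {\bf 46}, 2871--2903.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} {\bf 24}, 227--234.

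Nemirovsky, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. \emph{J. Amer. Statist. Assoc.} {\bf 104}, 177--186.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. Ser. B} {\bf 58}, 267--288.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} {\bf 12}, 389--434.

van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} {\bf 42}, 1166--1202.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} {\bf 55}, 5728--5741.

Yang, E., Lozano, A. C. and Ravikumar, P. (2014). Elementary estimators for high-dimensional linear regression. In \emph{Proc. ICML}.

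Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. Roy. Statist. Soc. Ser. B} {\bf 76}, 217--242.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In \emph{Proc. COLT}.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} {\bf 7}, 2541--2563.

Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. \emph{J. Roy. Statist. Soc. Ser. B} {\bf 79}, 1269--1292.

\endgroup
\end{document}
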